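# On the Dependence of the Asymptotic Directions of the Optimum Gradient Methods on the Starting Vector

Claude

*Autonomous unpublished manuscript*

## Abstract

The limiting directions of the optimum $s$-gradient method, and with them its rate of convergence, depend on the starting vector. We study this dependence for a positive definite quadratic function with $n\ge s+2$ distinct eigenvalues. For every $s$ we construct, apart from a null set, all the starts that lead to attracting directions. It follows that the limit is not given by any finite formula in real algebraic, exponential and logarithmic functions.

For $s=1$ (steepest descent) and every $n\ge3$ we solve the problem statistically. If the logarithms of the components of the start are $R$ times a random vector with a density, then the rate of convergence has a limit distribution as $R\to\infty$. This distribution is produced by a multidimensional Euclidean algorithm, followed by a Markov chain of at most $n^2$ steps. For $n=3$ it does not depend on the density.

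## 1. Introduction and Summary.

Let $f(x)=\frac12x^TAx$, where $A$ is positive definite. The optimum $s$-gradient method takes for $x_{k+1}$ the minimum point of $f$ on $x_k+\oper{span}(Ax_k,\dots,A^sx_k)$. It is the conjugate gradient method restarted every $s$ steps. All arithmetic is assumed exact.

Akaike [1] proved for $s=1$ that the gradients ultimately alternate between two directions. Forsythe [3] extended much of the theory to $s>1$. Colbrook, Stepaniants and Townsend [2] have shown that the even directions always converge for $s\le3$, and need not for $s\ge4$.

These theorems do not say *which* limit is reached. The possible limits form continuous families, along which the rate of convergence varies. Even for $s=1$, Forsythe [3, Sec. 2] could only call the dependence on $x_0$ "extremely complex". The possible limits and rates have been studied for $s=1$ by Nocedal, Sartenaer and Zhu [9], Pronzato, Wynn and Zhigljavsky [11], and Yu [14], and for $s=2$ by Zhuk and Bondarenko [17]. Zhuk [16] proved local convergence to the directions that we call attracting. The present paper concerns the passage from the start to the limit.

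Secs. 3 and 4 treat every $s\le n-2$. Theorem (3.1) shows that one step has $\binom{n-1}{s}$ global inverse branches, each of which preserves volume in logarithmic coordinates. Theorem (4.4) shows that one may prescribe an attracting limit, the amplitudes of the decaying components, and the spectral gaps occupied by the Ritz values during any finite number of steps. Up to signs and scale, exactly one start fits these data. Corollary (4.7) deduces that there is no finite formula for the limit.

The main result (7.1) concerns $s=1$ and any $n\ge3$. Let the components of $x_0$ have random orders of magnitude, spread over a range $R$. As $R\to\infty$, the rate $\lim f(x_{k+1})/f(x_k)$ converges in distribution to an absolutely continuous law, which we identify. The iteration passes through three stages.

1. Steepest descent performs the fully subtractive algorithm on the logarithms of the components. This singles out three eigenvalues.
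2. On those three it performs Euclid's algorithm. The outcome has a distribution that depends on the three eigenvalues alone, by (5.4).
3. Small components grow and disturb the zigzag one at a time, with independent uniformly distributed phases, by (6.5).

Several ideas come from elsewhere. The count of branches in (3.1) is known from the reconstruction of a Jacobi matrix from data at an interior point [4, 5]. The counting in Sec. 5 follows Zagier's treatment of Markoff numbers [15], and the link between Euclid's algorithm and the modular group is used as in Nogueira [10]. Lemma (6.2) adapts Ushiki's argument against saddle connections [12]. Following short curves, as in (6.5), is a customary device of hyperbolic dynamics.

The limit distribution is obtained only for $s=1$, and not in closed form. For $s>1$ we do not claim that almost every start has an attracting limit.

## 2. The Method as a Transformation of Weights.

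Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, with $0<\lambda_1<\dots<\lambda_n$ and $n\ge s+2$. Multiple eigenvalues can be removed as in [3, Sec. 5]. The *weights* $p_i$ are the squared components of the unit gradient. Let $\Sigma_S$ be the set of weight vectors that are positive exactly on the index set $S$, and write $\Sigma$ when $S$ contains all indices.

Let $P_p$ be the monic polynomial of degree $s$ that is orthogonal to all polynomials of lower degree, for the weights $p_i$ at the points $\lambda_i$. Its zeros, the Ritz values, are real and simple. One step of the method is

$$(Tp)_i=\frac{p_iP_p(\lambda_i)^2}{H(p)},\qquad H(p)=\sum_i p_iP_p(\lambda_i)^2. \tag{2.1}$$

We use the following results of [3, (3.3), (4.3), (4.8), (4.12), (5.1)].

(a) If $p$ has at least $s+1$ positive components, so has $Tp$, and $H(Tp)\ge H(p)$. The finite limit $h(p)=\lim H(T^kp)$ exists.

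(b) If $r\in\Sigma_S$ and $|S|=s+1$, then $T^2r=r$. The polynomial $W_r=P_rP_{Tr}/H(r)$ equals $1$ at each $\lambda_i$, $i\in S$.

(c) (Akaike.) If $s=1$, then $T^{2k}p$ converges to a vector carried by the least and greatest indices present in $p$.

For $s=1$ the zero of $P_p$ is the Rayleigh quotient, and $H(p)=\sum_{i<j}p_ip_j(\lambda_i-\lambda_j)^2$. Let $r$ be carried by a pair $\{\alpha,\beta\}$, and put $u=\log(r_\alpha/r_\beta)$. Then $T$ changes $u$ to $-u$, and

$$h=\frac{(\lambda_\beta-\lambda_\alpha)^2}{2+2\cosh u},\qquad W_r(\lambda_j)=1+\frac{\kappa_j}{h},\qquad \kappa_j=(\lambda_j-\lambda_\alpha)(\lambda_j-\lambda_\beta). \tag{2.2}$$

For $p\in\Sigma$, formula (2.22) of [3] gives the rate of convergence as

$$\rho=\lim_{k\to\infty}\frac{f(x_{k+1})}{f(x_k)}=\frac{h(p)}{h(p)+\lambda_1\lambda_n}. \tag{2.3}$$

Thus $h(p)$ determines the rate and, up to signs, the pair of limiting directions.

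**(2.4) Definition.** The *volume* $dV$ on $\Sigma$ is Lebesgue measure in the coordinates $\log(p_i/p_n)$, $i<n$. The volume $dV_S$ on $\Sigma_S$ is defined likewise.

## 3. Inversion of the Method.

A *pattern* is a set $\sigma$ of $s$ of the $n-1$ gaps $(\lambda_j,\lambda_{j+1})$. We say that $p$ has pattern $\sigma$ if $P_p$ has a zero in each of these gaps. For $q\in\Sigma$ the function

$$G_q(t)=\sum_i\frac{q_i}{\lambda_i-t}$$

has one simple zero $\theta_j$ in the $j$-th gap, and no other zeros.

**(3.1) Theorem.** *For each pattern $\sigma$, the transformation $T$ maps the vectors of $\Sigma$ with that pattern one-to-one onto $\Sigma$. Its inverse $B_\sigma$ is given by*

$$(B_\sigma q)_i=\text{const}\cdot q_i\prod_{j\in\sigma}(\lambda_i-\theta_j)^{-2}.$$

*It is analytic and preserves volume. The vectors of $\Sigma$ without a pattern form a null set, and $T$ maps them out of $\Sigma$.*

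*Proof.* Suppose $Tp=q\in\Sigma$, and let $\theta$ be a zero of $P_p$. Then $\theta$ is not an eigenvalue. The orthogonality of $P_p$ to $P_p/(t-\theta)$ says that $G_q(\theta)=0$. So $p$ has a pattern $\sigma$, and $p=B_\sigma q$.

Conversely, let $p=B_\sigma q$ and $P=\prod_{j\in\sigma}(t-\theta_j)$. The same equations say that $P$ is orthogonal to the $s$ polynomials $P/(t-\theta_j)$. These span the polynomials of degree less than $s$. Hence $P=P_p$ and $Tp=q$. A vector without a pattern satisfies one of the nontrivial algebraic equations $P_p(\lambda_i)=0$.

To compute the Jacobian, let $e_j$ have components $1/(\lambda_i-\theta_j)$, and let $\langle\cdot,\cdot\rangle$ be the inner product with weights $q_i$. Each $e_j$ is orthogonal to the constants. The identity $e_je_k=(e_j-e_k)/(\theta_j-\theta_k)$, taken componentwise, shows that the $e_j$ are mutually orthogonal.

Vary $\log q$ by a vector $\delta$. The equation $G_q(\theta_j)=0$ gives $d\theta_j=-\langle e_j,\delta\rangle/\langle e_j,e_j\rangle$. So, modulo constants, $\log B_\sigma q$ varies by

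$$\delta-2\sum_{j\in\sigma}\frac{\langle e_j,\delta\rangle}{\langle e_j,e_j\rangle}\,e_j .$$

This is a reflection that fixes the constants. Its determinant is $(-1)^s$. ∎

In particular, the inverse image of a null set is null, and almost every orbit stays in $\Sigma$. The sequence $\omega=(\omega_0,\omega_1,\dots)$ of patterns along such an orbit is its *itinerary*.

## 4. The Starts with a Given Limit.

Fix $S$ with $s+1$ elements. Near $\Sigma_S$ we use logarithmic coordinates $u$ for the ratios of the weights in $S$, and

$$w_i=p_i\Big/\sum_{j\in S}p_j\qquad(i\notin S).$$

Then $dV=du\prod d\log w_i$. Write $W_i(u)=W_r(\lambda_i)$, where $r$ is the point $(u,0)$. By (b), in a complex neighborhood of each such point $T^2$ is analytic and has the form

$$u'=u+O(|w|),\qquad w_i'=w_i\bigl(W_i(u)^2+O(|w|)\bigr). \tag{4.1}$$

**(4.2) Lemma.** *(i) Suppose $|W_i(u_0)|<1$ for all $i\notin S$. Then near $(u_0,0)$ the iterates of (4.1) converge geometrically to $(u_\infty,0)$, where $u_\infty=u+O(|w|)$ is analytic.*

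*(ii) Suppose also that no $W_i(u_0)$ vanishes. Then the amplitudes*

$$a_i=\lim_k w_i^{(k)}/W_i(u_\infty)^{2k}$$

*exist. The map $\Psi(u,w)=(u_\infty,a)$ is an analytic change of coordinates. It preserves volume and carries $T^2$ into $(u,a_i)\mapsto(u,W_i(u)^2a_i)$.*

*(iii) If instead all $|W_i(u_0)|>1$, the same conclusions hold for the local inverse of $T^2$, with $1/W_i$ in place of $W_i$.*

*Proof.* On a small complex polydisc, $|w'|\le\vartheta|w|$ with $\vartheta<1$. The increments of $u$ are therefore uniformly summable, which proves (i).

In case (ii), $a_i/w_i$ is a product of analytic factors $1+O(\vartheta^k|w|)$. So $a_i=w_i(1+O(|w|))$, and the derivative of $\Psi$ at $w=0$ is invertible. The conjugacy follows from the definitions. The maps

$$(u,\log w_i)\mapsto\bigl(u^{(k)},\ \log w_i^{(k)}-k\log W_i(u^{(k)})^2\bigr)$$

have Jacobian $\pm1$ by (3.1). They converge to $(u_\infty,\log a_i)$ locally uniformly in the complex domain, hence with their derivatives. So $\Psi$ preserves volume.

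In case (iii) the local inverse again has the form (4.1), and the same proof applies. ∎

**(4.3) Definition.** A vector $r\in\Sigma_S$ is *attracting* if $0<|W_r(\lambda_i)|<1$ for all $i\notin S$.

The zeros of $P_r$ separate the eigenvalues indexed by $S$. Hence an attracting $r$ has an itinerary, of period one or two.

**(4.4) Theorem.** *Let $r\in\Sigma_S$ be attracting, and let $a_i>0$ for $i\notin S$. Let $\omega$ be any sequence of patterns that agrees with the itinerary of $r$ from some place on. Then exactly one $p=\Phi_\omega(r,a)\in\Sigma$ has itinerary $\omega$ and satisfies*

$$T^{2k}p\to r,\qquad (T^{2k}p)_i\sim a_iW_r(\lambda_i)^{2k}\quad(i\notin S).$$

*It is given by*

$$p=\lim_k B_{\omega_0}\cdots B_{\omega_{2k-1}}p^{[k]},$$

*where $p^{[k]}$ has the coordinates $u$ of $r$ and $w_i=a_iW_r(\lambda_i)^{2k}$. Every start that has an itinerary and an attracting limit is obtained in this way.*

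*The map $\Phi_\omega$ is analytic and carries $dV_S\prod d\log a_i$ to $dV$. Hence, if the start has density $g$ with respect to $dV$, the limit has at an attracting $r$ the density*

$$\sum_\omega\int g\bigl(\Phi_\omega(r,a)\bigr)\prod_{i\notin S}d\log a_i \tag{4.5}$$

*with respect to $dV_S$.*

*Proof.* Orbits that begin close enough to $r$ have the itinerary of $r$. For large $k$, lemma (4.2) shows that the conditions on $p$ are equivalent to the following two:

- $T^{2k}p=\Psi^{-1}\bigl(u,\,a_iW_i(u)^{2k}\bigr)$;
- the first $2k$ patterns are $\omega_0,\dots,\omega_{2k-1}$.

By (3.1) these have exactly one solution. It depends on $(r,a)$ through a composition of analytic maps that preserve volume. Any orbit with an itinerary and limit $r$ eventually enters the domain of $\Psi$, so it is one of those constructed. This gives (4.5).

Finally, $\Psi(p^{[k]})$ differs from $(u,a_iW_i^{2k})$ by $O(\vartheta^k)$ in $u$ and in the logarithms of the other coordinates. So the $k$-th term of the stated limit is $\Phi_\omega(r_k,a_k)$, with $r_k\to r$ and $a_k=a(1+O(k\vartheta^k))$. ∎

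**(4.6) Lemma.** *Attracting vectors exist for every $A$ and every $s\le n-2$.*

*Proof.* Let $C_0$ be the monic polynomial of degree $s$ with least maximum modulus $\sqrt{h_0}$ on the spectrum. It attains this modulus with alternating signs on a set $S$ of $s+1$ indices. Put $D=\prod_{i\in S}(t-\lambda_i)$, so that $C_0^2-h_0=DK_0$ with $K_0$ monic of degree $s-1$.

At most $s-1$ eigenvalues are zeros of $K_0$. By interpolation there is a monic $K$, arbitrarily near $K_0$, with $DK<0$ at all eigenvalues outside $S$. Choose $h$ near $3h_0/4$ so that $DK+h$ vanishes at no eigenvalue. Then $0<|DK+h|<h$ at the eigenvalues outside $S$.

The polynomial $DK+h$ is positive on $S$ and negative at the zeros of $C_0$. So it is a product $PQ$ of monic polynomials, each with one zero between any two consecutive points of $S$. Take $r_i$ proportional to the positive numbers $1/(P(\lambda_i)D'(\lambda_i))$, $i\in S$. Since $\sum_{i\in S}\lambda_i^k/D'(\lambda_i)=0$ for $k<s$, we have $P_r=P$. Then $(Tr)_i$ is proportional to $1/(Q(\lambda_i)D'(\lambda_i))$, so $P_{Tr}=Q$. Hence $r$ is attracting. ∎

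**(4.7) Corollary.** *For $n\ge s+2$, the map $p\mapsto\lim T^{2k}p$, defined on the weight vectors for which the limit exists, is not definable in any o-minimal structure on the real field. For $s=1$ the same holds for the rate $\rho$.*

By Wilkie's theorem [13], this excludes every finite formula made of real algebraic functions, exponentials, logarithms and distinctions of cases.

*Proof.* Restricting to a face, we may take $n=s+2$. Let $r\in\Sigma_S$ be attracting, and let $j$ be the index outside $S$.

Suppose an orbit starts in $\Sigma$, has limit $r$, and leaves $\Sigma$. Its last point $p$ in $\Sigma$ then has $P_p(\lambda_j)=0$. The normalized restriction of $p$ to $S$ has the same polynomial and the same image as $p$, so it is $r$ or $Tr$. This gives $W_r(\lambda_j)=0$, which is false.

Thus every start in $\Sigma$ with limit $r$ has an itinerary. The itinerary is constant on each connected set of such starts, and by (4.4) infinitely many itineraries occur. So this level set has infinitely many components, whereas a definable set has finitely many. For $s=1$, apply the argument to the two level sets belonging to $r$ and $Tr$. ∎

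**(4.8) Lemma.** *If $s=1$, almost every $p\in\Sigma$ has an attracting limit.*

*Proof.* Take an orbit that stays in $\Sigma$, with limit $r$ as in (c). For $1<i<n$ the weight $p_i$ tends to zero without vanishing. Hence $-1\le W_r(\lambda_i)<1$.

We exclude the value $-1$ by the method of [2, Lemma 2.2]. Let $H_k$ and $P_k$ belong to $T^kp$, and put $M_k=P_kP_{k+1}/\sqrt{H_kH_{k+1}}$. Two steps multiply the $j$-th weight by $M_k(\lambda_j)^2$. Orthogonality gives

$$\sum_j(T^kp)_j\bigl(M_k(\lambda_j)-1\bigr)^2=2-2\sqrt{H_k/H_{k+1}}.$$

So $\epsilon_k=M_k(\lambda_1)-1$ and $\epsilon_k'=M_k(\lambda_n)-1$ are square summable.

Write $\lambda_i=(1-c)\lambda_1+c\lambda_n$, and suppose $W_r(\lambda_i)=-1$, that is, $\kappa_i=-2h$. Since $H_k\le h$, linear interpolation gives

$$M_k(\lambda_i)\le-1+(1-c)\epsilon_k+c\epsilon'_k .$$

Hence, for large $k$, two steps decrease $\log(p_i\,p_1^{1-c}p_n^c)$ by at most $O(\epsilon_k^2+\epsilon_k'^2)$. This contradicts $p_i\to0$.

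Only finitely many $r$ have some $W_r(\lambda_i)=0$. By (4.2)(i) and (3.1), the starts with these limits form a null set. ∎

By (4.5), therefore, $h(p)$ has a density whenever $s=1$ and $p$ has a density.

## 5. Steepest Descent and Euclid's Algorithm.

From now on $s=1$. We write $e^{-\xi}$ for the weights proportional to $e^{-\xi_i}$, where $\xi$ is taken modulo constant vectors. Let $M_{ij}$ be the linear map that replaces $\xi_i$ by $2\xi_j-\xi_i$. Define

$$\tau\xi=M_{lj}\,\xi,\qquad\text{where $\xi_l$ is the least coordinate and $\xi_j$ is the next.}$$

Consider the $n-1$ distances from the least coordinate to the others. On these, $\tau$ keeps the smallest and subtracts it from the rest. This is the *fully subtractive algorithm*. For $n=3$ it is Euclid's algorithm.

**(5.1) Lemma.** *Let $\xi$ have a density, and define $\xi'$ by $Te^{-R\xi}=e^{-R\xi'}$. As $R\to\infty$, the distribution of $\xi'$ tends in total variation to that of $\tau\xi$.*

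*Proof.* Consider a compact set on which the coordinates are distinct and have a fixed order. There the Rayleigh quotient $\theta$ satisfies

$$\theta-\lambda_l=(\lambda_j-\lambda_l)(p_j/p_l)\bigl(1+O(e^{-cR})\bigr).$$

Before normalization, (2.1) multiplies $p_l$ by a constant times $(p_j/p_l)^2$, and the other weights by constants, up to factors $1+O(e^{-cR})$. These estimates may be differentiated. So $\xi\mapsto\xi'$ tends to the invertible linear map $M_{lj}$ in $C^1$, which proves the lemma. ∎

We also need the inverse branches near a vertex. Suppose all the ratios $y_i=q_i/q_l$, $i\ne l$, are small. For each $j\neq l$, the implicit function theorem gives a zero $\theta$ of $G_q$ near $\lambda_j$, analytic in $y$ at $y=0$. The equation $G_q(\theta)=0$ shows that the corresponding preimage $p$ has

$$\frac{p_j}{p_l}=\frac1{y_j}\Bigl(1+\sum_{i\ne j,l}y_i\frac{\lambda_l-\theta}{\lambda_i-\theta}\Bigr)^2,\qquad \frac{p_i}{p_l}=y_i\Bigl(\frac{\lambda_l-\theta}{\lambda_i-\theta}\Bigr)^2\quad(i\ne j,l). \tag{5.2}$$

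In logarithmic coordinates this is a linear map plus an analytic function of $y$. In particular its derivative is bounded.

Fix a triple $J$ of indices, and work in $\Sigma_J$. Put

$$N(L)=\{q:H(q)<e^{-L}\},\qquad D(L)=\{q\in N(L):Tq\notin N(L)\}.$$

By (2.2), $h$ has a positive lower bound on the attracting vectors. So for large $L$, by (4.8), almost every orbit starting in $N(L)$ meets $D(L)$ exactly once, at its *exit point*. By (a), all ancestors (iterated preimages) of a point of $N(L)$ lie in $N(L)$.

The *lengths* $\ell,\ell'$ of $q$ are the logarithms of the ratios of the greatest weight to the other two. The smaller length is $-\log H(q)+O(1)$. By (5.2), the two preimages of $q\in N(L)$ have the lengths

$$\bigl(\ell+O(e^{-\ell'}),\ \ell+\ell'+O(1)\bigr)\quad\text{and}\quad\bigl(\ell+\ell'+O(1),\ \ell'+O(e^{-\ell})\bigr). \tag{5.3}$$

Fix a large $L_0$.

**(5.4) Theorem.** *There is an absolutely continuous probability distribution $\nu_J$ on $D(L_0)$ with the following property. If $\zeta$ has any density, the distribution of the exit point of $e^{-R\zeta}\in\Sigma_J$ tends to $\nu_J$ in total variation as $R\to\infty$.*

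*The distribution $\Pi_J$ of $h$ under $\nu_J$ depends only on the three eigenvalues. It differs by $O(1/L)$, in total variation, from the image under $h$ of the measure*

$$\mu_L=\frac{2\,dV_J}{\pi^2\,\ell\ell'}\quad\text{on } D(L).$$

*Proof.* First let $\zeta$ be uniform on the hexagon $\max|\zeta_i-\zeta_j|\le1$, which has area $3$. Take $L\ge L_0$. For $q\in D(L)$, let $K_R(q)$ count the ancestors of $q$, including $q$ itself, whose greater length is at most $R$. By (3.1), the exit point from $N(L)$ has the density $K_R/(3R^2)$. The starts outside $N(L)$ have probability $O(1/R)$.

In (5.3) one length is retained and a new, greater one is born. The greater length increases by at least $1$ at each step. So a length that is retained through any number of consecutive steps changes by $O(1)$ in all. Each new length is therefore the sum of the values at birth of two earlier ones, with an error at most a fixed $C$.

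Attach the vectors $(1,0)$ and $(0,1)$ to the lengths $\ell,\ell'$ of $q$, and add the vectors whenever lengths are added. By the Farey construction, each coprime pair $(m,m')$ of positive integers is attached to the new length of exactly two ancestors, which are the two preimages of one point. By induction this length lies between

$$m(\ell-C)+m'(\ell'-C)\quad\text{and}\quad m(\ell+C)+m'(\ell'+C).$$

The coprime pairs have density $6/\pi^2$. Hence the upper and lower limits of $K_R(q)/R^2$ are both

$$\frac{6}{\pi^2\ell\ell'}\bigl(1+O(1/L)\bigr).$$

A count of all positive lattice points in the triangle gives $K_R(q)\le C'R^2/(\ell\ell')$ for every $R$.

Fatou's lemma shows that the mass of $\mu_L$ is bounded uniformly in $L$. Dominated convergence then shows that the exit distribution from $N(L)$ is within $O(1/L)+o(1)$ of $\mu_L$. The exit point from $N(L)$ determines that from $N(L_0)$, and $L$ is arbitrary. So the exit distributions from $N(L_0)$ form a Cauchy family in total variation. Their limit $\nu_J$ has the stated properties for this $\zeta$.

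Now let $\zeta$ have any density, and suppose the conclusion fails. Then there are $R\to\infty$ and functions $\varphi_R$ of the exit point, with values in $[0,1]$, whose expectations for the two densities differ by at least a fixed positive number. Extend them by zero outside $N(L_0)$, and let $\psi$ be a weak-$*$ limit point in $L^\infty$ of the functions $\zeta\mapsto\varphi_R(e^{-R\zeta})$. It suffices to prove that $\psi$ is constant.

With probability tending to $1$, one step of $T$ leaves the exit point unchanged. So (5.1) gives $\psi\circ\tau=\psi$ almost everywhere.

For three distinct indices $i,j,k$ we have $M_{kj}=-M_{ij}$ modulo constants. Hence $\tau(-\zeta)=\tau\zeta$, and $\psi$ is even. There are three cases.

- If $\zeta_j$ is the middle coordinate, then $M_{ij}\zeta=\pm\tau\zeta$.
- If $\zeta_j$ is the least coordinate, then $\tau M_{ij}\zeta=\zeta$.
- If $\zeta_j$ is the greatest coordinate, the preceding case applies to $-\zeta$.

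So $\psi$ is invariant under every $M_{ij}$. Use as coordinates $(x,y)$ the differences of two components from the third. Products of the $M_{ij}$ then include $(x,y)\mapsto(x+2y,y)$ and $(x,y)\mapsto(x,y+2x)$. These generate a subgroup of finite index in $SL_2(\mathbb Z)$. By Moore's theorem [8], every lattice in $SL_2(\mathbb R)$ acts ergodically on the plane with Lebesgue measure. Hence $\psi$ is constant. ∎

## 6. The Return of the Small Components.

We go back to the full matrix $A$. For a pair $\{\alpha,\beta\}$ and a value of $h$, put

$$v_j(h)=\log|1+\kappa_j/h|\qquad(j\ne\alpha,\beta).$$

By (2.2) and (4.1), this is the mean growth per step of the logarithm of a small $j$-th weight.

**(6.1) Definition.** A vector $q\in\Sigma_J$, where $J$ is a triple, is *good* if no Rayleigh quotient along its orbit is an eigenvalue of $A$, and all the $v_j$ belonging to its limit are finite and nonzero.

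By (3.1), (4.4) and (4.8), the good vectors form an open set with null complement. On this set $h$ is analytic and nowhere locally constant.

Suppose $v_i>0$ at a point $u$ of the pair $\{\alpha,\beta\}$. Apply (4.2)(iii) on the triple $J'=\{\alpha,\beta,i\}$. The inverse of the resulting change of coordinates is a map $U(u,a)$, defined for small $a$, with

$$T^2U(u,a)=U(u,e^{2v_i}a).$$

So $h(U(u,a))$ has period $2v_i$ in $\log a$. Its distribution, when $\log a$ is uniform over a period, will be called the *collision law*. The transformation $T$ carries $U(u,a)$ to $U(-u,\text{const}\cdot a)$. Hence this law depends on $u$ only through the old value of $h$.

**(6.2) Lemma.** *For almost every $(u,a)$ with $v_i>0$ and small $a>0$, the vector $U(u,a)$ is good and $\partial h(U(u,a))/\partial a\ne0$.*

*Proof.* The first statement holds because $U$ preserves volume. If the second fails, then by analyticity the derivative vanishes on an open set of good points. On a smaller open set, for some $k$,

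$$T^{2k}U(u,a)=\Psi^{-1}(u^*,a^*).$$

Here $\Psi$ is the map of (4.2)(ii) for the outer pair of $J'$, and $u^*$ depends on $u$ alone. Preservation of volume gives

$$\frac{du^*}{du}\,\frac{\partial\log a^*}{\partial\log a}=\pm1 .$$

Hence $a^*$ is a constant times $a^{-\gamma}$, where $\gamma=\gamma(u)\neq0$ and $|du^*/du|=1/|\gamma|$.

Fix $u$. Since $T$ is rational, the functional equation of $U$ continues the components of $U(u,\cdot)$ to meromorphic functions in the whole plane. After a rescaling of $a$, we have on an interval

$$U(u,a)=\Psi^{-1}(u^*,Ca^{-\gamma}).$$

This identity continues throughout the half-plane of values of $\log a$ in which $Ca^{-\gamma}$ lies in the disc of definition of $\Psi^{-1}(u^*,\cdot)$. The left side is single-valued in $a$, and $\Psi^{-1}$ is one-to-one. So $\gamma$ is an integer.

If $\gamma<0$, letting $a\to0$ would identify a repelling point with an attracting one. Thus $\gamma>0$. Being continuous in $u$, it is locally constant, so $u=\pm\gamma u^*+\text{const}$.

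Apply $T^2$ to the identity. With $W$ and $W^*$ denoting the multipliers of the third index at $u$ and $u^*$, we obtain

$$W^*(u^*)^2\,W(u)^{2\gamma}=1 .$$

This holds on an interval of $u^*$, and hence for all $u^*$. But by (2.2) both factors tend to infinity as $u^*\to\infty$. This is a contradiction. ∎

**(6.3) Definition.** The *collision chain* has states $(J,h,X)$. Here $J$ is a triple, $h$ is the value of $H$ at a vector that is attracting within $J$, and $X_j>0$ for $j\notin J$. Let $\alpha,\beta$ be the outer indices of $J$, and give the middle index the value $X_j=0$.

If all $v_j(h)<0$, the chain stops. Otherwise let $i$ minimize $X_j/v_j$ among the indices with $v_j>0$, and let $t^*$ be the minimum. The next state is

$$J'=\{\alpha,\beta,i\},\qquad h'\text{ drawn from the collision law},\qquad X_j'=X_j-t^*v_j\quad(j\notin J').$$

Call a state *regular* if all $v_j$ are finite and nonzero and, when the chain does not stop there, $i$ is unique and the conclusion of (6.2) holds for almost every $a$ at both points $\pm u$.

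**(6.4) Lemma.** *Let the initial $h$ have a density, and let the initial $X_j$ be fixed and distinct. Then with probability one all states are regular, and the chain stops within $n^2$ steps. The final $h$ has a density.*

*Proof.* The functions $\log|1+\kappa/h|$, for distinct nonzero $\kappa$, are linearly independent on every interval.

Suppose $h$ has a density and the $X_j$ are distinct. A tie $X_iv_k=X_kv_i$ is impossible if $\kappa_i=\kappa_k$, and otherwise holds for only countably many $h$. The equation $X'_j=X'_k$ reads

$$(X_j-X_k)v_i=X_i(v_j-v_k).$$

This likewise is impossible if $\kappa_j=\kappa_k$, and otherwise holds for only countably many $h$. So almost surely the state is regular, and the $X'_j$ are positive and distinct. By (6.2), $h'$ has a density conditionally on the past, and the argument repeats.

The outer pair can only move outward, which happens at most $n-2$ times. While it is fixed, $h$ does not decrease. An inner index has $v_j<0$ exactly when $h>|\kappa_j|/2$. So each inner index collides at most once while the pair is fixed. ∎

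For a triple $J$, we describe $p\in\Sigma$ by its normalized restriction $q\in\Sigma_J$ and the *depths*

$$Y_j=\log\Bigl(\sum_{i\in J}p_i\Big/p_j\Bigr)\qquad(j\notin J).$$

Then $dV=dV_J\,dY$.

**(6.5) Theorem.** *Let $q$ have a density on $\Sigma_J$, and let $Y=RX$, where the $X_j$ are fixed, positive and distinct. As $R\to\infty$, $h(p)$ converges in distribution to the final $h$ of the collision chain started at $(J,h(q),X)$.*

*Proof.* Let $\varphi\ge0$ be bounded and continuous. Let $F_m(J,h,X)$ be the expectation of $\varphi(\text{final }h)$, restricted to the event that all states are regular and that there are at most $m$ collisions. Put $F_{-1}=0$.

Call a sequence of curves $p^R(t)=(q^R(t),Y^R(t))$ *admissible* if the following conditions hold.

- In logarithmic coordinates the curves are holomorphic in a fixed neighborhood of a compact interval $I$, and real on $I$.
- In that neighborhood $q^R\to q$ uniformly, and $Y^R/R$ tends to a constant positive vector $X$.
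- The derivatives $dY^R/dt$ are uniformly bounded.

Let $I^*$ be the set of $t\in I$ at which $q(t)$ is good and $dh(q(t))/dt\ne0$. We prove by induction on $m$ that

$$\liminf\int_I\varphi\bigl(h(p^R(t))\bigr)dt\ \ge\ \int_{I^*}F_m\bigl(J,h(q(t)),X\bigr)dt. \tag{6.6}$$

Fix an interior point $t_0\in I^*$ whose state is regular. Let $(u_0,0)$ be the limit of the even iterates of $q(t_0)$, in the coordinates (4.1) for the outer pair. Superscripts will count applications of $T^2$.

*Passage near the pair.* Suppose an orbit starts with $u$ near $u_0$ and has $\max_j|w_j|\le\varepsilon$ for $k_0\le k\le N$, with $\varepsilon$ small. Each $|w_j|$ then decreases or increases geometrically. Hence

$$|w_j^{(k)}|\le\varepsilon(\vartheta^{k-k_0}+\vartheta^{N-k}),$$

and $u$ moves by $O(\varepsilon)$ in all. Regard $v_j=\frac12\log W_j^2$ as an analytic function of $u$. Summation of (4.1) gives, for $k_0\le l\le N$,

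$$\log w_j^{(N)}=\log w_j^{(k_0)}+2(N-k_0)\,v_j(u^{(l)})+O\bigl(\varepsilon+N\vartheta^{l-k_0}+N\vartheta^{N-l}\bigr). \tag{6.7}$$

Choose a fixed $k_0$, and a complex disc about $t_0$, so that the orbits of $p^R(t)$ are in this region at time $k_0$ for all large $R$. Since $q(t_0)$ is good, the first $k_0$ double steps multiply the weights by analytic nonvanishing factors. So $\log w_j^{(k_0)}$ has a bounded derivative in $t$, and is $-RX_j+o(R)$.

If all $v_j<0$, the orbits stay in the region forever. By (4.2)(i), $h(p^R(t))\to h(q(t))$ uniformly near $t_0$.

Suppose instead that the chain makes a collision, with $i$ and $t^*$ as in (6.3). Put $l=[\delta R]$ for a small fixed $\delta$. All the orbits stay in the region until time $2l$. Moreover $u^{(l)}(t)$ converges uniformly on the disc to the limiting $u$-coordinate of $q(t)$, and therefore so do its derivatives.

Now put $t=t_0+y/R$, with $y$ complex and $|y|\le y_0+1$, where $y_0$ is fixed. Subtract (6.7) at $y=0$ from (6.7) at $y$. For $2l\le k=O(R)$, as long as both orbits remain in the region,

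$$\log\frac{w_j^{(k)}(y)}{w_j^{(k)}(0)}=\frac{2k}{R}\,y\,\frac{d}{dt}v_j\bigl(h(q(t))\bigr)\Big|_{t_0}+O(\varepsilon)+o(1). \tag{6.8}$$

Let $N$ be the first time after $2l$ at which $w_i^{(N)}(0)\ge\varepsilon_1$. Choose $\varepsilon_1$ so small, depending on $y_0$, that by (6.8) none of these orbits leaves the region by time $N$. By (6.7),

$$2N/R\to t^*,\qquad -R^{-1}\log w_j^{(N)}\to X_j'>0\quad(j\notin J').$$

*The new curve.* By (6.8) and Montel's theorem, every sequence of values of $R$ has a subsequence along which the states at time $N$ are admissible curves on $0\le y\le y_0$, for the triple $J'$ and the vector $X'$.

We may assume that the states at each time $N-k$ converge too. Their limits form a backward orbit in $\Sigma_{J'}$ that tends to $(u_0,0)$. So the limit curve is $U(u_0,a(y))$ for some function $a(y)$.

Apply (6.8) to the part of the orbit from $k_0+k$ to $N-k$. There $\varepsilon$ may be replaced by $2\varepsilon\vartheta^k$. Letting first $R$ and then $k$ tend to infinity, we find

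$$a(y)=a(0)e^{by},\qquad b=t^*\,\frac{d}{dt}v_i\bigl(h(q(t))\bigr)\Big|_{t_0}\ne0 .$$

By regularity, the set $I^*$ of the new curve has full measure. The inductive hypothesis gives

$$\liminf\frac1{y_0}\int_0^{y_0}\varphi\bigl(h(p^R(t_0+y/R))\bigr)dy\ \ge\ \inf_{a(0)}\frac1{y_0}\int_0^{y_0}F_{m-1}\bigl(J',h(U(u_0,a(0)e^{by})),X'\bigr)dy.$$

The integrand on the right is periodic in $y$. As $y_0\to\infty$, the right side therefore tends to $F_m(J,h(q(t_0)),X)$.

The integral on the left of (6.6) differs by $O(y_0/R)$ from the integral over $t_0$ of these local averages. Fatou's lemma, applied first in $R$ and then in $y_0$, proves (6.6).

Finally, cover almost all of $\Sigma_J$ by disjoint coordinate rectangles of good points, on each of which one partial derivative of $h$ is nonzero. Approximate the density of $q$ by step functions on such rectangles, and apply (6.6) to the coordinate segments, with $m=n^2$. By (6.4), the lower limit of $E\varphi(h(p))$ is at least the expectation of $\varphi(\text{final }h)$. The same inequality for $\sup\varphi-\varphi$ completes the proof. ∎

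## 7. The Limit Distribution of the Rate of Convergence.

We use the theorem of Kraaikamp and Meester [6], due for three numbers to Meester and Nowicki [7]: *for almost every vector of three or more positive numbers, the iterates of the fully subtractive algorithm do not tend to the zero vector.*

It follows that, almost surely, exactly two of the numbers tend to zero. Indeed, the amounts subtracted are summable, so at least one number tends to zero. If it were alone, it would eventually be the smallest and stay constant. It would then be zero, which is a null event. If three or more tended to zero, they would eventually perform the algorithm among themselves, contrary to the theorem.

Hence, for almost every $\xi$, the three least coordinates of $\tau^k\xi$ eventually belong to a fixed triple $J(\xi)$. Let $\ell,\ell'$ be the distances from the least of the three to the other two. The numbers

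$$X_j(\xi)=(\tau^k\xi)_j-\min\tau^k\xi-\ell-\ell'\qquad(j\notin J)$$

are eventually positive, and from then on $\tau$ leaves them unchanged. They are almost surely distinct, since $\tau$ is piecewise linear and nonsingular.

**(7.1) Theorem.** *Let $s=1$, and let $A$ have $n\ge3$ distinct positive eigenvalues. Let $\xi$ be a random vector with a density, and let the components of $x_0$ have the absolute values $e^{-R\xi_i/2}$. As $R\to\infty$, the rate*

$$\rho=\lim_k f(x_{k+1})/f(x_k)$$

*converges in distribution to $h_*/(h_*+\lambda_1\lambda_n)$. Here $h_*$ is the final value of the collision chain started at $(J(\xi),h,X(\xi))$, where, given $\xi$, the number $h$ has the distribution $\Pi_{J(\xi)}$ of (5.4).*

*The limit distribution is absolutely continuous. For $n=3$ it is independent of the density of $\xi$, and the convergence holds in total variation. For $n=4$ it is the same for all densities that are symmetric in the coordinates.*

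*Proof.* The weights are proportional to $\lambda_i^2e^{-R\xi_i}$. The factors $\lambda_i^2$ translate $\xi$ by $O(1/R)$, which is negligible in total variation. So we take $p=e^{-R\xi}$. For $n=3$ the theorem follows from (5.4) and (2.3). Let $n\ge4$.

*Reduction of the density.* The actual and the asserted distributions of $h$ both depend linearly on the density of $\xi$, and contract total variation. By (5.1) we may replace $\xi$ by $\tau^k\xi$. We may therefore assume that $J$ is fixed and that the $X_j$ have already become positive.

By a further approximation, let the density be $g_1(\zeta)g_2(X)$. Here $\zeta$ is the restriction of $\xi$ to $J$, and $g_2$ is a Lipschitz function with compact support in the open positive orthant.

Further applications of $\tau$ leave $g_2$ unchanged and send $\zeta$ to zero almost surely. Given $\eta>0$, we may thus assume, with an error at most $\eta$, that $g_1$ is Lipschitz and is supported where $\ell,\ell'\le\eta$.

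*The exit from Euclid's algorithm.* Stop the orbit at the last step before its normalized restriction to $J$ first leaves $N(L_0)$. We claim that, as $R\to\infty$, the distribution of the stopped point $(q,Y/R)$ comes within $O(\eta)$ of the product of $\nu_J$ and $g_2$, in total variation. The constant here depends on $A$ and $g_2$, but not on $g_1$.

Let $q$ lie in a compact subset $K$ of $\Sigma_J$ on which $H(q)<e^{-L_0}<H(Tq)$. Let $Y/R$ lie in the support of $g_2$. Consider any ancestor $q'$ of $q$ in $\Sigma_J$ whose lengths are at most $\eta R$. By (5.3) there are $O(R^2)$ such ancestors, and each is at most $\eta R$ steps from $q$.

Follow the corresponding branches (5.2) in $\Sigma$, beginning at $(q,Y)$. At each step every depth increases by the retained length plus $O(1)$. By (5.3) the total change is $O(\eta R)$. The weights outside $J$ alter each step for the triple by $O(e^{-cR})$ in logarithmic coordinates, where $c>0$ depends only on $g_2$. The derivatives of the branches are bounded by a constant $C$.

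We thus obtain an ancestor of $(q,Y)$ whose depths are $Y+O(\eta R)$, and whose restriction to $J$ is within $O(C^{\eta R}e^{-cR})$ of $q'$. For small $\eta$ this error is exponentially small. Since $H$ is monotone along the orbit of $q'$ and $K$ is compact, for large $R$ the orbit of this ancestor does stop at $(q,Y)$.

Sum the initial density over these ancestors and use (3.1). The stopped point has, in the variables $(q,Y/R)$, a density at least

$$\bigl(d_R(q)-o(1)\bigr)^+\bigl(g_2(Y/R)-O(\eta)\bigr)^+ ,$$

where $d_R$ is the density of the exit point for the triple alone, started from $g_1$. By (5.4), $d_R$ converges in $L^1$ to the density of $\nu_J$. We may take $\nu_J(K)$ as near $1$ as we please. Since both distributions have mass at most $1$, this lower bound proves the claim.

*Conclusion.* The value $h(p)$ is constant along an orbit. Apply (6.5) with $q$ distributed according to $\nu_J$, integrate over $X$, and let $\eta\to0$. With (2.3) this gives the asserted limit. It is absolutely continuous by (6.4).

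The sequence of values of $h$ in the chain is unaffected when $X$ is multiplied by a positive number. For $n=4$ the vector $X$ has one component, so the limit depends only on the probabilities of the four triples. For a symmetric density each of these is $1/4$. ∎

The density in (7.1) may be concentrated in an arbitrarily small ball, and the limit distribution still has no atoms. Thus, for $n\ge3$ and large $R$, no fixed number of leading digits of the logarithms of the components of $x_0$ determines the rate of steepest descent. The theorem gives its distribution instead.
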